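# Generic Mean Increments Decide the Recurrence of Additive Learning Models Exactly When There Are at Most Four Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an additive learning model, each response adds a random vector to the response strengths. With two responses, Norman showed that nonzero mean increments decide whether the process is recurrent, and that recurrence brings exponential moments. We find how many responses this theory allows, assuming a continuous response rule and increments with moment generating functions. For at most four responses, both conclusions hold for all mean matrices outside a proper algebraic set. For every larger number, both fail on an open set of mean matrices. There Luce's beta model with nonrandom increments is positive recurrent, but its stationary distributions have at least power-law tails. It becomes transient when the increment of one response is made large and rare without changing its mean.

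## 1. Introduction

Suppose that a subject chooses among $r$ responses on each trial, with probabilities determined by a vector $L_n$ of response strengths. Response $j$ adds to $L_n$ a random vector with distribution $Q_j$. In the beta model (Luce, 1959), response $i$ has probability proportional to $\exp L_{n,i}$. Let $M$ be the matrix whose columns are the means of the $Q_j$.

Lamperti and Suppes (1960) and Norman (1970) treated $r=2$. Apart from borderline values, $M$ alone decides whether the response probabilities are recurrent. The response rule and the other features of the $Q_j$ are irrelevant. In the recurrent case Norman also bounded exponential moments of the strength and, for continuous rules, obtained stationary distributions, all with moment generating functions. We show that these conclusions extend to four responses and no further.

Sections 3 and 4 approximate large fluctuations by deterministic paths. Section 5 proves that, for $r\le4$ and $M$ outside a proper algebraic set, either every model with means $M$ is transient or every one is recurrent with exponential moments (Theorem 1). The exceptional matrices are not treated. Section 6 constructs, for each $r\ge5$, an open set of matrices for which one beta model is positive recurrent with heavy tails and another is transient (Theorem 2). In this example a large fluctuation passes repeatedly through a tie among four responses. One way out of the tie eventually enlarges the fluctuation, another shrinks it, and the means do not fix the odds between them.

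The closest earlier results known to us concern other processes.

- Hofbauer and Imhof (2009) give conditions for recurrence and transience of stochastic replicator equations.
- Benaïm and Schreiber (2019) give sufficient conditions for persistence and extinction of stochastic difference equations.
- Three-dimensional classifications comparable to Theorem 1 exist for reflecting Brownian motion (Bramson, Dai, and Harrison, 2010) and for ecological diffusions (Hening, Nguyen, and Schreiber, 2022). Our criterion for $r=3$ is of a kind familiar from this literature.
- Random choice among outgoing paths is the *scattering* of Ignatyuk and Malyshev (1993); see also Fayolle, Malyshev, and Menshikov (1995). Their walks have a separate jump distribution on each face of an orthant. Here the motion on every face comes from the same $r$ vectors.
- Dai, Hasenbein, and Vande Vate (2004) found a queueing network whose stability depends on more than means.

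We borrow the fluid limit method (Dai, 1995) and the linear Lyapunov functions of Jansen (1987). Our deterministic paths are those of continuous-time fictitious play (Gaunersdorfer and Hofbauer, 1995).

## 2. Assumptions

A. $Q_1,\dots,Q_r$ are probability distributions on $\mathbb R^r$ whose moment generating functions are finite near 0.

B. Let $u_i(L)=e^{L_i}/\sum_je^{L_j}$. The response rule is $p(L)=\Phi(u(L))$, where $\Phi$ maps the closed probability simplex continuously into itself, and $\Phi_i(u)>0$ exactly when $u_i>0$.

C. $L_0$ is nonrandom. Given the past, response $j$ occurs on trial $n$ with probability $p_j(L_n)$, and $L_{n+1}-L_n$ then has distribution $Q_j$.

For $r=2$, the difference of the two strengths satisfies Norman's assumptions with a continuous rule. In the beta model $\Phi$ is the identity. Restricting $\Phi$ to a face of the simplex gives a *restricted model* for any set of responses.

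Let $\Gamma(L)_i=\max_jL_j-L_i$. The *gaps* $Z_n=\Gamma(L_n)$ form a Markov process in $\Sigma=\{z\ge0:\min_iz_i=0\}$. Responses with gap 0 are *leaders*. The vector $T_n$ counts the responses made before trial $n$, and $|\cdot|$ is the maximum norm. The letters $c$ and $K$ denote positive constants that may change from line to line.

A model is *transient* if $|Z_n|\to\infty$ a.s. from every initial state. It is *strongly recurrent* if there are positive $\lambda,\kappa,B$ such that, for all $n$ and $Z_0$,

$$E[e^{\lambda|Z_n|}]\le B+e^{B|Z_0|-\kappa n}.\tag{1}$$

Adding a constant to a column of $M$ does not affect gaps, so we often use the matrix $A$ with entries $a_{ij}=M_{ij}-M_{jj}$. Write $j\to i$ if $a_{ij}>0$. Sets of responses are written without braces, as in $123$.

For $r\le4$, call $A$ *nondegenerate* if:

- all its off-diagonal entries and all its minors of order at least 3 are nonzero;
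- $(A_{\cdot F}A_{FF}^{-1}\mathbf 1)_k\ne1$ whenever $|F|\ge2$ and $k\notin F$.

The matrix with all off-diagonal entries 1 is nondegenerate. Hence the degenerate matrices lie in a proper algebraic set.

## 3. Mean Paths

A *mean path* is a pair of Lipschitz functions $z(t),T(t)$, $t\ge0$, with $T(0)=0$ and
$$z(t)=\Gamma(MT(t)-z(0)),$$
such that $\dot T(t)$ is, for almost every $t$, a probability vector supported by the leaders of $z(t)$. Shifts, concatenations and rescalings $z(ct)/c$ of mean paths are mean paths. Those starting in a compact set form a compact family under locally uniform convergence.

At almost every time at which the set of leaders is $F$, the vector $x=\dot T$ satisfies

$$(Ax)_i=v\quad(i\in F),\qquad \dot z=v\mathbf 1-Ax\tag{2}$$

for some $v$. In the rest of this section $r\le4$ and $A$ is nondegenerate. Then (2) has at most one solution for each $F$. We denote it by $x^F,v_F$, and the velocity by $d^F$. In particular $v_j=0$ and $d^j=-Ae_j$.

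Call every singleton *stable*, and call a pair $ij$ stable if $i\to j$ and $j\to i$. For such a pair $v_{ij}>0$, and

$$d^{ij}_k=v_{ij}\,(1-a_{ki}/a_{ji}-a_{kj}/a_{ij}).\tag{3}$$

An *exit* of a set $S$ is a stable proper subset $F$ such that $d^F_k>0$ for all $k\in S\setminus F$. A triple is a *cycle* if it can be numbered so that its only arrows are $1\to2\to3\to1$. One turn through its three leaders multiplies its gaps by
$$\Lambda=|a_{12}a_{23}a_{31}|/(a_{21}a_{32}a_{13})\ne1.$$
A triple is *stable* if it has no exit and is not a cycle with $\Lambda>1$. A mean path is *regular* if the times at which its leaders form an unstable proper subset have measure zero.

**Lemma 1.** *Let $r$ be 2 or 3, and let $S$ be the set of all responses.*

a. *If $S$ is stable, every regular path reaches 0 by time $K|z(0)|$ and stays there. Moreover $v_S>0$.*

b. *If $S$ is unstable, there is a Lipschitz function $W_S$, homogeneous of degree one, with $\dot W_S\ge1$ a.e. along regular paths while $z\ne0$. It is positive at $\Gamma(Ax)$ for some $x\ge0$. For a cycle it is positive at every $z\neq0$.*

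c. *If $S$ is not a cycle, a regular path can leave 0 only along the ray through $d^F$ for an exit $F$. It then remains on that ray.*

d. *A triple containing a stable pair that is not an exit has at most one exit.*

*Proof.* For a cycle, the three inequalities $\pi\cdot d^j<0$ have a solution $\pi>0$ if $\Lambda<1$. The reverse inequalities have one if $\Lambda>1$, and then a multiple of $\pi\cdot z$ serves as $W_S$.

In all remaining cases there is a $\pi>0$ with $\pi\cdot d^F<0$ for each stable proper $F$ that is not an exit. This is automatic when $|F|=r-1$. For singletons in a triple, choose an arrow $i\to i'$ from each $i$ that is not an exit, and make $\pi_{i'}$ much larger than the weight of the third response. These requirements conflict only if the chosen arrows form a directed triangle. That can be avoided unless $S$ is a cycle.

If $S$ is stable, $\pi\cdot z$ therefore decreases at rate at least $c$ while $z\ne0$. Also $\pi^{\mathsf T}A>0$, which gives $v_S>0$. This proves a.

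If $S$ has exits, put $\omega_F=\min_{j\ne i}z_j$ for an exit $F=i$, and $\omega_F=(z_k-K(z_i+z_j))^+$ for an exit $F=ij$. For large $K$, each $\omega_F$ increases at rate at least $c$ while it is positive. It is positive when the leaders are $F$. So b holds with a multiple of $K'\sum_F\omega_F-\pi\cdot z$, where $K'$ is large, and with $x=x^F$ for an exit $F$.

When a sole leader $i$ is caught by $j$, the lead passes at once to $j$, unless $ij$ is stable. A stable pair stays tied until a third response catches it. Hence, if $S$ is not a cycle, an excursion from 0 has at most four straight pieces. The first must belong to an exit, which proves c.

For d, let the pair be $12$. The possible exits are $3$, $13$ and $23$. If $3$ is an exit, the other two sets are unstable. If both $13$ and $23$ were exits, (3) would give $a_{23}<a_{13}<a_{23}$. Q.E.D.

In a larger model, Lemma 1 applies to $S$ on any interval during which all leaders belong to $S$. A mean path is thus regular if and only if, for each unstable proper $S$, $W_S$ increases at rate at least $1/3$ on all such intervals. It follows that limits of regular paths are regular.

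## 4. Recurrence and Transience

**Lemma 2.** *Fix $M$ and $t_1,\delta>0$.*

a. *There is an $\eta>0$ such that every model with mean matrix within $\eta$ of $M$ has constants $c,N_0$ with the following property. For $N\ge N_0$ and any initial state, with probability at least $1-e^{-cN}$ some mean path of $M$ satisfies*
$$|Z_n/N-z(n/N)|+|T_n/N-T(n/N)|<\delta\qquad(n\le t_1N).$$
*The same $c,N_0$ serve for all such beta models with nonrandom increments.*

b. *If $r\le4$, $A$ is nondegenerate, and the model has means $M$, the path can be taken regular.*

An *escape cone* is a nonempty open cone $C\subset\Sigma\setminus\{0\}$ with the following property. Every regular path starting at a unit vector of $\bar C$ reaches a point of $C$ of norm greater than 2, without passing through 0.

**Lemma 3.** a. *Let an open cone $C\subset\Sigma\setminus\{0\}$ contain $\Gamma(Mx)$ for some $x\ge0$. Suppose that, for each $R$, $P_z(|Z_n|>R\text{ for all }n)\ge1/2$ for all sufficiently large $z\in C$. Then the model is transient.*

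*Now let $r\le4$ and let $A$ be nondegenerate.*

b. *If there is an escape cone, the model is transient.*

c. *If $\inf_t|z(t)|=0$ for every regular path, the model is strongly recurrent.*

*Proof of Lemma 2.* Let $M'$ be the mean matrix of the model. Except with probability $e^{-cN}$, two things hold up to trial $t_1N$:

- the martingale $L_n-L_0-M'T_n$ stays within $\eta N$ of 0;
- at most $\eta N$ responses are made whose gap exceeds $\eta N$.

Both are Chernoff bounds, the first using Assumption A and the second Assumption B. They are uniform over beta models with nonrandom increments.

For small $\eta$ and large $N$, every trajectory with these two properties is within $\delta$ of a mean path. Otherwise take counterexamples with $\eta\to0$ and $N\to\infty$. Along a subsequence, the rescaled counts converge uniformly and the rescaled initial gaps converge in $[0,\infty]$. The limiting counts increase only for leaders, so the limit is a mean path. Responses with infinite limiting gap never lead, and can be assigned their actual initial gaps. This contradiction proves a.

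We prove b by induction on $r$. Let $S$ be an unstable proper subset, write $W=W_S$, and first consider the model restricted to $S$. By the induction hypothesis and Lemma 1b, for a large fixed $m$,
$$E[W(Z_m)-W(Z_0)]\ge3m/4$$
whenever $Z_0$ lies outside some ball. For small $\gamma>0$, $\exp(-\gamma W(Z_{km}))$ is then a supermartingale until the ball is hit. Hence $Z_{km}$ avoids the ball forever with probability at least $1/2$ if $W(Z_0)$ is large.

Such states can be reached. Indeed, for any model, any probability vector $x$, any $R,\epsilon>0$, and each sufficiently large $n$,

$$\inf_{|Z_0|\le R}P\big(|Z_n/n-\Gamma(Mx)|<\epsilon\big)>0.\tag{4}$$

To see this, prescribe $n$ responses in proportions close to $x$. Then use the law of large numbers and the fact that $p$ is bounded below while the gaps are bounded.

The expected number of visits of $Z_{km}$ to the ball is therefore bounded over all initial states. After replacing $m$ by a large multiple, we have $E[W(Z_m)-W(Z_0)]\ge m/2$ for every $Z_0$.

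Return to the full model. When the gaps outside $S$ are large, uniform continuity of $\Phi$ lets us couple it with the restricted model for $m$ trials, with probability near 1. So $W$, evaluated at the gaps within $S$, gains at least $m/3$ in expectation over those trials. Add a third requirement to the two above: for each $S$, the martingale formed from the increments of $W_S$ over blocks of $m$ trials stays within $\eta N$ of 0. This again fails with exponentially small probability. In the limit, $W_S$ increases at rate at least $1/3$ while the leaders lie in $S$, provided the gaps of $S$ are finite. If one of them is infinite, $S$ is never the set of leaders. So the limit is regular. Q.E.D.

*Proof of Lemma 3.* By (4), the process has probability at least $c$, from any point of a given ball, of leaving it forever within a fixed number of trials. So each ball is visited finitely often a.s., which proves a.

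For b, compactness makes the time and the margins in the definition of an escape cone uniform. By Lemma 2, from $z\in C$ the process reaches a point of $C$ of norm at least $2|z|$, keeping its norm above $c|z|$, except with probability $e^{-c|z|}$. Iteration gives the probability bound required in a. Concatenating regular paths gives arbitrarily large points $z(t)$ at distance at least $c|z(t)|$ from $\Sigma\setminus C$. For these, $\Gamma(MT(t))\in C$, so a applies.

For c, compactness and Lemma 2 give a $t_1$ such that, if $|Z_0|=N$ is large, the norm falls to $N/2$ within $t_1N$ trials except with probability $e^{-cN}$. Let $\nu$ be the time of this fall, truncated at $t_1N$. For small $\lambda$ and $\kappa=\lambda/(4t_1)$, the Schwarz inequality gives
$$E[e^{\lambda|Z_\nu|+\kappa\nu}]\le e^{\lambda N/4}\big(e^{\lambda N/2}+e^{-cN/2+K\lambda N}\big)\le e^{\lambda N}.$$
By iteration, the hitting time $\tau$ of a large ball satisfies $E[e^{\kappa\tau}]\le e^{\lambda|Z_0|}$. For small $\lambda'$, another use of the Schwarz inequality gives
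$$E[e^{\lambda'|Z_n|};\tau>n]\le e^{K|Z_0|-cn}.$$
Decomposing according to the last visit to the ball yields (1). Q.E.D.

If *every* mean path has $\inf|z|=0$, this last proof needs only Lemma 2a. In that case (1) holds with common constants for all beta models with nonrandom increments sufficiently near $M$.

## 5. At Most Four Responses

**Lemma 4.** *Let $r=4$. For $A$ outside a proper algebraic set, if some regular path has $\inf_t|z(t)|>0$, then there is an escape cone.*

*Proof.* Take $A$ nondegenerate and fix such a path. We use the following observation. If $W$ is Lipschitz, homogeneous, somewhere positive, and satisfies $\dot W\ge c$ along regular paths away from 0, then $\{W>\epsilon|z|\}$ is an escape cone for small $\epsilon$.

If the set of all responses has an exit $F$, Lemma 1a shows that a narrow cone about $d^F$ is an escape cone. Assume that it has none.

Put $\rho=A^{-1}\mathbf 1$ and $y=-A^{-1}z$, so that
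$$\dot y=x^F-v_F\rho.$$
Nondegeneracy implies that no $\rho_j$ is zero. If $\rho_j<0$, the observation applies to $W=y_j+\epsilon\sum_iy_i$, because $v_F>0$ for stable pairs and triples. So assume $\rho>0$.

Modulo scaling, $\Sigma\setminus\{0\}$ is the surface of a tetrahedron. Its open facets, open edges and vertices consist of the points with one, two and three leaders. By Lemma 1, after time 0 our path moves as follows.

- It runs straight across facets and crosses edges that carry a single arrow.
- On meeting a stable edge, it slides along it to a vertex.
- It leaves a vertex at once through an exit of that triple.

It never meets a stable vertex, since it would then go to 0. It cannot reach the vertex of an unstable cycle.

*Case 1: vertices are visited infinitely often.* Call the motion between consecutive visits a *leg*. Up to scale, a leg is determined by its initial vertex and exit, and it multiplies the norm by a fixed factor. Since the norm is bounded below, some closed sequence of legs through distinct vertices has total factor at least 1. Motion off the vertices is unique, so this circuit is a Jordan curve on the tetrahedron. Each edge can be crossed in only one direction, so the circuit crosses it at most once. There are thus finitely many possible itineraries.

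We exclude two coincidences. First, a leg might end by reaching a vertex directly from a facet $i$, with $z_k$ and $z_l$ vanishing together. Then $i\to k$ and $i\to l$. So $i$ is not an exit of any triple, and it can be entered across only one edge. The leg has therefore not visited $i$ before. Its entry point has $z_k,z_l>0$ and depends rationally on the other columns of $A$. The coincidence $z_ka_{li}=z_la_{ki}$ is a nontrivial algebraic condition, and we exclude it. Every leg of the circuit now ends in a slide.

Second, the total factor might equal 1. It is a rational function of $A$, and we show that it is not constant. Divide row $i$ of $A$ by $h_i$, where $h=Aw$ is near $\mathbf 1$, and use coordinates $h_iz_i$. In these coordinates the motion in facets does not depend on $w$. On a stable edge $F$ with complement $kl$, the velocity is proportional to
$$(d_k,d_l)^{\mathsf T}=\hat A\,(w_k,w_l)^{\mathsf T},$$
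where $\hat A$ is the Schur complement of $A_{FF}$ in $A$. By nondegeneracy, $\hat A$ is invertible and has no zero entry.

Suppose that a leg starts at a unit vector, begins its slide at $(z_k,z_l)$, and ends when gap $k$ vanishes. Its factor is
$$(z_ld_k-z_kd_l)/d_k,\qquad z_k>0.$$
The linear form $d_k$ involves exactly the variables $w_k,w_l$. So it is not proportional to the numerator of a leg that slides on another edge. Every numerator from the same edge has a nonzero coefficient of $d_l$, so $d_k$ is not proportional to those either. The product is therefore nonconstant, and we exclude the matrices for which it is 1.

The total factor now exceeds 1. Every vertex of the circuit is reached by a slide, so it has a unique exit by Lemma 1d. Hence there is only one regular path from such a vertex. By compactness, regular paths from nearby points stay near it until they are captured by one of its slides. From the next vertex on they follow the circuit exactly. A narrow cone about the vertex is an escape cone.

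*Case 2: vertices are eventually avoided.* Then the path eventually just crosses edges. As in the Poincaré–Bendixson theorem, the Jordan curve theorem shows that its successive crossings of any edge are monotone along that edge. The points of an edge that lead to a given next edge form an interval. So the itinerary is eventually periodic, with no edge repeated in a period. It runs through three or four facets.

Suppose that it runs through $1,2,3$. Then $\Lambda>1$, since otherwise the path would reach a stable vertex or 0. On each of the three edges the return map has the form $(g,z_4)\mapsto(\Lambda g,z_4+bg)$, where $b$ is a nonzero linear function of row 4. Exclude $b=0$. The crossing directions then converge to interior points of the edges, with $z_4/g=b/(\Lambda-1)>0$. This closed orbit attracts nearby directions and expands norms, so a narrow cone about one of its points is an escape cone.

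Suppose instead that the itinerary is $1\to2\to3\to4\to1$. With indices modulo 4, facet $j$ maps $(z_{j+1},z_{j+2})$ to $(z_{j+2},z_{j+3})$ by the matrix
$$\begin{pmatrix}-a_{j+2,j}/a_{j+1,j}&1\\-a_{j-1,j}/a_{j+1,j}&0\end{pmatrix}.$$
The return matrices are products of four of these and have positive determinant. Exclude the $A$ for which one of them has a zero off-diagonal entry, a repeated eigenvalue, or the eigenvalue 1. These conditions are nontrivial, as one sees by setting both displayed ratios equal to 1.

The crossing directions now converge to interior eigenvectors with an eigenvalue $\Lambda>1$. If it is the larger eigenvalue, the closed orbit is attracting and again gives an escape cone.

It remains to treat a closed orbit belonging to the smaller eigenvalue. Extend it backward to 0. For $j\in\mathbb Z$, let $\rho_j\tau_j$ be the duration of its $j$th passage, which is through facet $j$ modulo 4. Then $\tau_{j+4}=\Lambda\tau_j$. Put $b_{ij}=a_{ij}\rho_j$. Every row of this matrix sums to 1, and $b_{i,i+1}<0<b_{i,i-1}$. Gap $i$ returns to 0 between passages through facet $i$, so

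$$\sum_{j=i+1}^{i+3}b_{ij}(\tau_j-s)=-s<0\qquad(s>0).\tag{5}$$

Since $\tau_j\to\infty$, we can rotate the numbering so that $\tau_3>\max(\tau_1,\tau_2)$. Then (5) with $i=0$ and $s=\tau_2$ gives $\tau_1>\tau_2$. We claim that $13$, $123$ and $134$ are all unstable.

If $3\to1$, then (5) with $i=1$ and $s=\tau_2$ gives $\tau_4<\tau_2$. So $\sigma_j=\tau_j-\tau_4$ is positive for $j=2,3,5,6$. With $s=\tau_4$, (5) gives
$$b_{12}\sigma_2+b_{13}\sigma_3<0,\qquad b_{23}\sigma_3+b_{21}\sigma_5<0,\qquad b_{31}\sigma_5+b_{32}\sigma_6<0.$$
Thus $b_{31}<0$, and $123$ is a cycle whose ratio exceeds $\sigma_6/\sigma_2>1$. Also $1$ is an exit of $134$.

If $1\to3$, then (5) with $i=-1$ and $s=\tau_2$ gives $\tau_0>\tau_2$. So $\tau_2$ is less than $\tau_0,\tau_1,\tau_3,\tau_4$, and the same argument applies with indices lowered by 2. If neither arrow is present, $3$ is an exit of $123$ and $1$ is an exit of $134$. The claim follows.

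The closed orbit separates the closed edge $13$ from the closed edge $24$. By the claim, the first side contains no stable edge or vertex. On the orbit, $y$ is the vector of total past durations, so $y>0$.

Start a new path on one of the four crossed edges, on the first side, so close to the orbit that $y>0$. Choose it to avoid the countably many directions that lead directly to a vertex. It cannot meet the closed orbit, along which motion is unique in both time directions. It therefore never slides, so $y$ is nondecreasing and the norm is bounded below.

The earlier part of Case 2 applies to this new path. Its itinerary ends either in a cycle of three facets or in $1\to2\to3\to4\to1$, because any other cycle of four facets crosses the edge $24$. In the latter event it lies off the repelling eigenline, and so converges to the dominant one. Either way there is an escape cone. Q.E.D.

**Theorem 1.** *Let $r\le4$. Every $r\times r$ matrix $M$ outside a proper algebraic set has one of the following properties.*

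a. *Every model satisfying A–C with means $M$ is strongly recurrent. It has stationary distributions, and all of them have moment generating functions near 0. The response frequencies $T_n/n$ converge a.s. to the probability vector proportional to $A^{-1}\mathbf 1$.*

b. *Every such model is transient.*

*Case a holds exactly when every regular path has $\inf|z|=0$. For $r\le3$, this means that the set of all responses is stable.*

*Proof.* For $r=4$ the dichotomy follows from Lemmas 3 and 4. For $r\le3$, use Lemmas 1 and 3 with the observation that begins the last proof.

The remaining assertions follow from (1) as in Norman (1970). The averaged distributions of $Z_n$ are tight, and their limit points are stationary because $p$ is continuous. Truncation and Fatou's lemma give $\int e^{\lambda|z|}d\mu\le B$ for every stationary $\mu$. Finally, $Z_n/n\to0$ a.s. by the Borel–Cantelli lemma, and $(L_n-MT_n)/n\to0$ a.s. by the martingale strong law. So $Ax$ is a constant vector for every limit point $x$ of $T_n/n$. Q.E.D.

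## 6. Five or More Responses

For $J\ge1$, let $\mathcal B(M,J)$ be the following beta model. A response $j\ne4$ adds column $j$ of $M$ to the strengths. Response 4 adds $J$ times column 4 with probability $1/J$, and otherwise has no effect. The mean matrix is $M$ for every $J$.

The example is built on the matrix

$$A_\epsilon=\begin{pmatrix}0&-5&29&3&-1\\2&0&-1&1&-1\\1&1&0&-1&5\\4&2&-4&0&-8\\5&42&-199&9-\epsilon&0\end{pmatrix},\qquad0<\epsilon\le\tfrac1{10}.$$

Denote its rows by $R_1,\dots,R_5$. Put $\zeta=(0,0,0,1/25,1)$ and $\alpha=39/(39-4\epsilon)>1$.

**Lemma 5.** a. *Every mean path of $A_\epsilon$ from $\zeta$ reaches a tie among $1,2,3,4$. Its leaders are next $124$ and then either $14$ or $24$, until $z_5=0$; either stage may be absent. It then returns to a point $\xi\zeta$ without meeting 0. Here $0.24<\xi\le\alpha$. If the leaders after the tie are $14$ throughout, $\xi=\alpha$. If they are $24$ throughout, $\xi<0.28$.*

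b. *Every mean path reaches either 0 or the ray through $\zeta$.*

The next lemma concerns the models $\mathcal B(M,J)$ with responses $1,2,3,4$ only. Let $\sigma$ be the first trial on which response 4 has an effect. For $i=1,2$, let $E_i$ be the event that only responses $i$ and 4 occur after $\sigma$.

**Lemma 6.** *There are $\delta_0,s>0$ and a neighborhood of the upper left $4\times4$ block of $A_\epsilon$ with the following property. Let $M$ lie in this neighborhood, let $Z_{0,i}\le\delta_0Z_{0,4}$ for $i\le3$, and let $Z_{0,4}$ be sufficiently large, depending on $J$. If $J=1$, then $P(E_1)\ge s$ and $P(E_2)\ge s$. As $J\to\infty$, $P(E_1)\to1$ uniformly.*

*Proof of Lemma 5.* The table gives solutions of (2). In each line, $x$ and $\dot z$ have been multiplied by the same positive number.

| Leaders | $x$ | $\dot z$ |
|---|---|---|
| $14$ | $(3,0,0,4,0)$ | $(0,2,13,0,-39+4\epsilon)$ |
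| $24$ | $(0,1,0,2,0)$ | $(1,0,3,0,-58+2\epsilon)$ |
| $124$ | $(1,2,0,6,0)$ | $(0,0,11,0,-135+6\epsilon)$ |
| $5$ | $(0,0,0,0,1)$ | $(1,1,-5,8,0)$ |
| $3$ | $(0,0,1,0,0)$ | $(-29,1,0,4,199)$ |
| $13$ | $(29,0,1,0,0)$ | $(0,-28,0,-83,83)$ |
| $123$ | $(5,4,1,0,0)$ | $(0,0,0,-15,15)$ |

We also use three comparisons between rows:

$$R_1+7R_4>8R_3\quad\text{in columns }1,2,3,4;\tag{6}$$
$$R_5>R_1,\ R_2,\ R_4\quad\text{in columns }1,2,4,5;\tag{7}$$
$$29R_3>20R_1+6R_2+3R_5\quad\text{in columns }1,2,3,5.\tag{8}$$

Equation (2) has no solution for the pairs $12$ and $23$. So all mean paths of the triples $123$ and $124$ are regular. The first triple is stable, and the second has exits $14$ and $24$.

A path from $\zeta$ keeps the leaders $123$ until $z_4=0$. By (6), $z_3$ is then positive until $z_5=0$, and Lemma 1c describes the leaders in the meantime. By (7), response 5 next leads alone until $z_3=0$. Then 3 leads until $z_1=0$, and then $13$ leads.

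The quantity $z_3+z_4-3z_2$ is at least $3/58$ when $z_5$ reaches 0. It does not decrease under the leaders $5$, $3$ or $13$. So $z_2$ vanishes before $z_4$, and the leaders become $123$ with $z_4\ge3/58$.

Now $V=7z_1+3z_3+z_4+z_5$ is constant in the last four lines of the table. The first three lines convert one unit of $z_5$ into
$$\alpha,\qquad\frac{16}{58-2\epsilon},\qquad\frac{33}{135-6\epsilon}$$
units of $V$, respectively. So $V$ is multiplied by a weighted average $\xi$ of these numbers. In particular $z_4/z_5>1/25$ when $123$ regains the lead, and the path passes through $\xi\zeta$. This proves a.

For b, let $S$ be a set of leaders for which (2) holds. By (6) and (8), $S$ is neither $1234$ nor $1235$. Suppose that $S$ does not contain $123$. Then the following average of rows from $S$ is at most $(1,0,0,9/4,0)$ in the columns of $S$.

| $S$ | Average of rows |
|---|---|
| $1\notin S$ | the first of $R_2,R_4,R_5,R_3$ whose index is in $S$ |
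| $1\in S$ and $3,4\notin S$ | $R_1$ |
| $1,4\in S$ and $3\notin S$ | $(3R_1+R_4)/4$ |
| $13$ or $134$ | $R_3$ |
| $135$ | $(4R_1+R_5)/5$ |
| $1345$ | $(7R_1+3R_3+R_4+R_5)/12$ |

Hence $v\le x_1+\frac94x_4$. For $U=35z_1+13z_2+12z_3+z_4+5z_5$, we obtain
$$\dot U=66v-(67,\,49,\,3,\,151-5\epsilon,\,4)\cdot x\le-1.$$
A path that never reaches 0 must therefore have the leaders $123$ at some time. It then reaches the four-way tie, and the proof of a applies. Q.E.D.

*Proof of Lemma 6.* Delete the trials without effect. What remains is a beta model with nonrandom increments, in which $L_4$ is lowered by $\log J$ and column 4 is multiplied by $J$. Until $\sigma$, it can be coupled to agree with the model restricted to $123$. Let $Y_n$ be the gap vector of that restricted model. By the remark ending Sec. 4, $Y_n$ satisfies (1) uniformly in $M$.

We first show that the state just before the jump on trial $\sigma$ is uniformly tight. For the block of $A_\epsilon$, each of the responses $1,2,3$ lowers
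$$\ell(L)=(-2L_1+19L_2-3L_3)/14-L_4$$
by $\gamma=3/2$. The linear equations that determine $\ell$ and $\gamma$ are nonsingular. So each nearby $M$ has a nearby function with this property, whose coefficients also sum to 0.

Put $n_0=\lfloor\ell(L_0)/\gamma\rfloor$. Up to trial $\sigma$,
$$\max_{i\le3}L_{n,i}-L_{n,4}=\gamma(n_0-n)+O(1+|Y_n|).$$
Use (1) and the inequality $\min(1,e^t)\le e^{\theta t}$, with $\theta>0$ small. If $\delta_0$ is small enough to absorb the dependence on $Y_0$, this gives
$$P(\sigma=n)\le Ke^{-c(n_0-n)}\quad(n\le n_0),\qquad P(\sigma>n)\le Ke^{-c(n-n_0)}\quad(n\ge n_0).$$
Thus $\sigma-n_0$ is tight. So is $Y_{n_0}$, and the increments before $\sigma$ are bounded. This proves tightness, uniformly in $M$ and $J$.

Suppose now that all gaps are at most $R$ just before the jump. For $i=2,3$, the function $(2L_1+3L_4)/5-L_i$ is a lower bound for gap $i$. It gains at least $1/6$ from response 1 and at least $J/6$ from response 4. The conditional probability of $E_1$ is therefore at least
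$$\prod_{k\ge0}\big(1+2e^{R-(J+k)/6}\big)^{-1}.$$
This is positive for $J=1$ and tends to 1 as $J\to\infty$.

Finally let $J=1$. Both $(13L_2-9L_4)/4-L_1$ and $L_4-L_3$ gain at least $1/6$ from each response 2 or 4. Run the model restricted to $24$, with gap vector $Y'_k$. The strengths of responses 1 and 3 then trail $\max(L_2,L_4)$ by at least $g_k=k/6-K(1+R+|Y'_k|)$. So the conditional probability of $E_2$ is at least
$$E\Big[\prod_k(1+2e^{-g_k})^{-1}\Big].$$
The pair $24$ is stable, so $Y'_k$ satisfies (1) uniformly. Hence, for a constant $K'$, with probability at least $1/2$ we have $g_k\ge k/12-K'$ for all $k$. This gives a uniform positive lower bound. Q.E.D.

**Theorem 2.** *For every $r\ge5$ there are a nonempty open set of $r\times r$ matrices and a number $J_0$ such that each $M$ in the set has the following properties.*

a. *$\mathcal B(M,1)$ is positive recurrent: some ball is reached from every state $z$ in mean time at most $K|z|$, and a stationary distribution exists.*

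b. *For each stationary distribution $\mu$ of $\mathcal B(M,1)$, there are $c,\kappa>0$ with $\mu(|z|>t)\ge ct^{-\kappa}$ for all $t\ge1$.*

c. *$\mathcal B(M,J)$ is transient for all $J\ge J_0$.*

*Proof.* The number $s$ of Lemma 6 does not depend on $\epsilon$. Fix $\epsilon$ so that $\alpha<1+s/4$.

For $r=5$, let $M^*=A_\epsilon$. For $r>5$, replace response 5 by $k=r-4$ copies. They have the same entries as response 5 in the first four rows and columns, and $M^*_{ij}=1/k-\delta_{ij}$ for $i,j\ge5$.

Along a mean path, the range of the strengths of the copies never increases. While positive, it decreases at a rate at least $1/k$ times their total frequency. Their total use is infinite. Otherwise (6) would eventually stop response 3, and (7) would then stop responses $1,2,4$. So the copies become tied in finite time, and the path is thereafter a mean path of $A_\epsilon$. Lemma 5 therefore holds for $M^*$, with the last coordinate of $\zeta$ repeated.

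Let $\delta>0$ be small, and let $C$ be a sufficiently narrow open cone about $\zeta$. By compactness, mean paths from the unit vectors of $\bar C$ stay close to paths from $\zeta$ for one circuit. During the circuit the copies become tied and the stable triple $123$ captures the path. So these paths return exactly to the ray through $\zeta$.

Apply Lemma 2a. It gives a neighborhood of $M^*$, independent of $J$, in which the following holds. Let $Z_0\in C$, with $|Z_0|=N$ large. Let $\nu$ be the first entrance to $C$ after $Z_{n,5}<|Z_n|/2$ has occurred, truncated at $t_1N$ for a suitable fixed $t_1$. Put $\xi=|Z_\nu|/N$. Except with probability $e^{-cN}$,

$$Z_\nu\in C,\qquad\min_{n\le\nu}|Z_n|\ge cN,\qquad1/5\le\xi\le\alpha+\delta.\tag{9}$$

Moreover, if the cone and the neighborhood are small enough,

$$P(\xi\ge\alpha-\delta)\ge P(E_1)-\delta,\qquad P(\xi\le1/3)\ge P(E_2)-\delta.\tag{10}$$

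To see (10), couple the model with its restriction to $1234$. With probability tending to 1 as $N\to\infty$, they agree until a gap with index at least 5 falls below $N/3$. The number of ineffective uses of response 4 before $\sigma$ is bounded in probability. Hence, in any limit of the rescaled trajectories on $E_1$, response 2 is unused from the time response 4 begins until $z_5=1/2$. Among the possibilities in Lemma 5a, this leaves only $14$ throughout. In the same way $E_2$ forces $24$ throughout. Compactness gives (10).

*Proof of a.* Let $J=1$. By (9) and (10), for small $\delta$ and large $N$,
$$E[\xi]\le(1-s/2)(1+s/4)+s/6+o(1)\le1-s/13.$$
For large $Z_0\notin C$, Lemmas 2a and 5b show that the process enters $C$ or halves its norm within $K|Z_0|$ trials, except with exponentially small probability. The increments are bounded, so its norm is then at most $K_0|Z_0|$ for some $K_0\ge1$.

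Define $H(z)=|z|$ on $C$ and $H(z)=2K_0|z|$ elsewhere. From every sufficiently large state, a stopping time of length at most $KH(z)$ reduces the expectation of $H$ by a fixed factor. Summing the geometric series bounds the mean hitting time of a ball.

The expected proportion of trials spent in that ball therefore has a positive lower limit. The process $u(L_n)$ extends to a Feller process on the closed simplex. A limit point of its averaged distributions is stationary and gives positive mass to the interior. Its normalized restriction to the interior is the required distribution.

*Proof of b.* The mean path from $\zeta$ to $\alpha\zeta$ shows that $\Gamma(M^*x)=(\alpha-1)\zeta$ for some $x\ge0$. So $\Gamma(Mx)\in C$ for nearby $M$. By (4), $\mu$ gives positive mass to arbitrarily distant parts of $C$.

Take $\delta<\alpha-1$. From a distant state in $C$, the next $n$ circuits all satisfy (9) with $\xi\ge\alpha-\delta$ with probability at least $(s/2)^n$. Their total duration is then at most a constant times the final norm. Thus, for some $\kappa'$ and all $t\ge1$,
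$$ct^{-\kappa'}\le P_\mu\Big(\max_{n\le Kt}|Z_n|>t\Big)\le(Kt+1)\,\mu(|z|>t).$$

*Proof of c.* Choose $J_0$ so that $P(E_1)\ge1-\delta$ for $J\ge J_0$. For small $\delta$,
$$(1-3\delta)\log(\alpha-\delta)-3\delta\log5>0.$$
So, as long as (9) holds and the norm remains large, $\log|Z|$ has bounded increments and uniformly positive drift from one circuit to the next. By Azuma's inequality, with probability at least $3/4$ its value after $n$ circuits is at least $\log N-K+cn$, for all $n$ before the first failure of (9). The probabilities of failure along such a sequence have a sum that tends to 0 as $N\to\infty$.

Hence $\inf_n|Z_n|\ge cN$ with probability at least $1/2$ for large $N$. Since $\Gamma(Mx)\in C$, Lemma 3a gives transience. Q.E.D.
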